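\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\ord}{\mathit{ord}}

\begin{document}

\title{Social welfare in one-sided matchings, profile by profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider social welfare maximization without money in one-sided matching with $n$ agents and $n$ items. The best truthful mechanism, the best ordinal mechanism and random priority are known to share the worst-case approximation ratio $\Theta(n^{-1/2})$. We compare mechanisms separately on each profile of rankings, taking the worst case only over the valuations consistent with it. For unit-range, unit-sum and all other linear normalizations, we prove that on every profile, no truthful mechanism beats the best ordinal mechanism by more than a factor of $11$. For values in $[0,1]$ and guarantees with an additive term, we prove that a single truthful mechanism is within a constant factor of every truthful and every ordinal mechanism on all profiles at once, whereas random priority can lose a factor of $\Omega(n^{1/3})$. Finally, for unit-range valuations and all large $n$, random priority does not attain the exact optimal worst-case ratio of ordinal mechanisms, while probabilistic serial does. This answers a question of Filos-Ratsikas, Frederiksen and Zhang.
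\end{abstract}

\section{Introduction}

In the one-sided matching problem, $n$ agents with private valuations are to be matched to $n$ items, and payments are not allowed. A mechanism can fall short of the optimal social welfare for two different reasons. An \emph{ordinal} mechanism sees only how the agents rank the items. A \emph{truthful} mechanism (throughout, truthful in expectation) sees the numerical values, but must not reward false reports. Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} proved that the two restrictions have the same asymptotic cost. For unit-range and unit-sum valuations, the best approximation ratio under either is $\Theta(n^{-1/2})$, and \emph{random priority} (RP) attains it.

This result describes the hardest markets, where nearly all agents compete for the same few items. It does not tell a designer who faces some other market whether it pays to elicit numerical values, or which mechanism to use. We address both questions for every profile $\sigma$ of rankings. Let $ar(J,\sigma)$ be the worst ratio between the welfare of mechanism $J$ and the optimal welfare, over the normalized valuations consistent with $\sigma$. Let $\ord(\sigma)$ be the best such ratio of an ordinal mechanism. A normalization is \emph{linear} if it fixes a weighted sum of an agent's first, second, third, \dots\ highest values. Unit-range and unit-sum are both of this kind.

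\begin{theorem}\label{thm:equiv}
For every linear normalization, every profile $\sigma$ and every truthful mechanism $J$, we have $ar(J,\sigma)\le 11\cdot\ord(\sigma)$. An ordinal mechanism computable by linear programming attains $\ord(\sigma)$ on every $\sigma$.
\end{theorem}

The mechanism $J$ may be designed for $\sigma$, with the rankings publicly known. A fixed lottery is truthful, so the best truthful ratio on $\sigma$ lies between $\ord(\sigma)$ and $11\cdot\ord(\sigma)$. The proof constructs an independent prior under which the same bound holds for every Bayes--Nash equilibrium of every mechanism. For unit-range valuations, we also give a closed formula for $\ord(\sigma)$ up to a factor of $4$.

Next we ask for \emph{one} truthful mechanism that is as good as those designed for each profile. We use a mechanism based on Nash bargaining, denoted NB, which is a one-stage version of that of Abebe et al.\ \cite{ACGH}. Say that a mechanism has \emph{guarantee $(\alpha,\beta)$ on $\sigma$}, for $\alpha,\beta\ge0$, if its welfare is at least $\alpha$ times the optimum minus $\beta$ for all valuations that have values in $[0,1]$ and are consistent with $\sigma$.

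\begin{theorem}\label{thm:one}
NB is truthful. If any truthful or ordinal mechanism has guarantee $(\alpha,\beta)$ on a profile $\sigma$, then NB has guarantee $(\alpha/100,\beta)$ on $\sigma$, and probabilistic serial, run on the true rankings, has guarantee $(0.3\alpha,\beta)$. For random priority, the loss in $\alpha$ can be a factor of $\Omega(n^{1/3})$.
\end{theorem}

For unit-range ratios without an additive term, NB is within a constant factor of the optimum on all profiles with a bounded number of distinct first choices. We show that no truthful mechanism has this property on all profiles.

Finally, \cite{FFZ} showed that for three agents with unit-range valuations, RP is exactly the best ordinal mechanism in the worst case, and asked whether this is so for every $n$. It is not.

\begin{theorem}\label{thm:exact}
For unit-range valuations and $n\ge3$, the best worst-case ratio of an ordinal mechanism is
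\[
\rho_n=\min_{k\in\{1,\dots,n\}}\left(\frac1k+\frac{k-1}{2n}\right),
\]
and probabilistic serial attains it. For all sufficiently large $n$, the worst-case ratio of random priority is strictly smaller than $\rho_n$.
\end{theorem}

\subsection{Discussion and related work}

The closest results are the worst-case bounds of \cite{FFZ} and of Adamczyk, Sankowski and Zhang \cite{ASZ}. The latter show that, for values in $[0,1]$ and optimal welfare $k$, the best truthful guarantee is $\Theta(k^2/n)$ and is attained by RP. Christodoulou et al.\ \cite{CFFGZZ} extend the $\sqrt n$ barrier for unit-sum valuations to the price of anarchy of arbitrary mechanisms. These impossibility results rest on specially chosen rankings. Theorem~\ref{thm:equiv} is a reduction that works for any rankings: every impossibility for ordinal mechanisms becomes one for truthful mechanisms. In particular, the truthful upper bounds of \cite{FFZ} follow from their ordinal ones. We take from \cite{FFZ} the idea that an agent with a weak interest in an item can imitate one with a strong interest, as well as the focus on two-valued valuations.

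Boutilier et al.\ \cite{BCHLPS} used linear programming to optimize an ordinal voting rule profile by profile. Carroll \cite{Car} and Ehlers et al.\ \cite{EMMS} give other justifications for ordinal mechanisms, based on robust implementation and on continuity. Our comparisons concern guarantees that hold for all preference intensities. They are compatible with the fact that eliciting intensities helps under particular priors \cite{ACY,Tok}. Ordinal mechanisms for randomly drawn values are studied in \cite{CGH}.

Probabilistic serial (PS) is due to Bogomolnaia and Moulin \cite{BM}. Its welfare has been bounded through the times at which items run out in \cite{BCK,CFFGZZ}. We show that these times also limit all other ordinal and truthful mechanisms. RP and PS converge when items have many copies \cite{CK}; our separations use single copies. The design of NB is not new: it combines the partial allocation mechanism of Cole, Gkatzelis and Goel \cite{CGG} with the sampling and padding of \cite{ACGH}. Those papers compare individual utilities with a Nash benchmark. Our contribution is its optimality for utilitarian welfare in the sense of Theorem~\ref{thm:one}.

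\section{Preliminaries}

There are $n\ge2$ agents and $n$ items. Agent $i$ has a strict ranking $\sigma_i$ and a nonnegative valuation $u_i$ that is \emph{consistent} with it, meaning nonincreasing along it. Thus values may be tied. Section~\ref{sec:ties} explains why the results also hold for injective valuations, the model of \cite{FFZ}.

A lottery over matchings is described by a doubly stochastic matrix $x$ with rows $x_i$, and $x_i(S)=\sum_{j\in S}x_{ij}$. Its welfare is $\SW(x,\uu)=\sum_i u_i\cdot x_i$, and $w^*(\uu)=\max_x\SW(x,\uu)$. A mechanism $J$ maps reported rankings and valuations to a lottery; $\SW(J,\uu)$ denotes its welfare on true reports. It is \emph{ordinal} if it uses only the rankings, and \emph{truthful} if no agent can ever raise its expected value by misreporting. We put
\[
ar(J,\sigma)=\inf_{\uu}\frac{\SW(J,\uu)}{w^*(\uu)},\qquad
\ord(\sigma)=\max_x\inf_{\uu}\frac{\SW(x,\uu)}{w^*(\uu)},
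\]
where $\uu$ ranges over normalized profiles consistent with $\sigma$. The worst-case ratio of $J$ is $\min_\sigma ar(J,\sigma)$.

Given independent random types, a mechanism is \emph{Bayesian truthful} if no type gains by imitating another, in expectation over the other agents' types. Truthful mechanisms have this property. So does the map from types to outcomes in any Bayes--Nash equilibrium of any mechanism.

A \emph{linear normalization} has coefficients $a_{i1}>0$ and $a_{i2},\dots,a_{in}\ge0$. It requires $\sum_r a_{ir}u_i(\sigma_i(r))=1$, where $\sigma_i(r)$ is the $r$th choice of $i$. It may also require the last choice to have value $0$. Unit-range has coefficients $(1,0,\dots,0)$ and this extra requirement; unit-sum has coefficients $(1,\dots,1)$. Let $S_{ir}$ be the set of the top $r$ items of $i$. The normalized valuations consistent with $\sigma_i$ are exactly the convex combinations of the \emph{threshold valuations}
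\[
\theta_{ir}=\gamma_{ir}\one_{S_{ir}},\qquad \gamma_{ir}=1/(a_{i1}+\dots+a_{ir}),
\]
where $r\le n-1$ under the extra requirement and $r\le n$ otherwise.

In RP, the agents come in uniformly random order and each takes its best remaining item. In PS, items are divisible, and during the time interval $[0,1]$ each agent eats its best remaining item at unit speed. The amounts eaten form the lottery. For a given $\sigma$, let $t_j$ be the time at which item $j$ runs out, and let
\[
E_t=\{j:t_j\le t\}\qquad(t\ge0).
\]
Let $P_i(t)$ be the longest initial segment of $\sigma_i$ contained in $E_t$. We use two standard facts.

\begin{lemma}\label{lem:ps}
Let $x$ be the PS lottery. Until time $t_j$, an agent eats only items that it ranks at least as high as $j$. Moreover, $|E_t|\le nt$, $x_i(E_t)\le t$, and $x_{ij}=0$ for $j\in E_t\setminus P_i(t)$.
\end{lemma}

\begin{proof}
The first claim is immediate. The items of $E_t$ are eaten entirely during $[0,t]$, which gives the next two. If $i$ eats $j\in E_t$, then all items that $i$ ranks higher ran out earlier, so $j\in P_i(t)$. \qed
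\end{proof}

The second fact is the correlation gap bound for a maximum (see \cite{ADSY}).

\begin{lemma}\label{lem:prop}
Suppose that each agent independently makes at most one random proposal, consisting of an item and a nonnegative weight. If every item receives at most $q$ proposals in expectation, then keeping a heaviest proposal at each item retains at least a fraction $(1-e^{-q})/q$ of the expected total weight.
\end{lemma}

\begin{proof}
Fix an item and let $s(z)\le q$ be its expected number of proposals heavier than $z$. It receives such a proposal with probability at least $1-e^{-s(z)}\ge s(z)(1-e^{-q})/q$. Integrate over $z\ge0$ and sum over the items. \qed
\end{proof}

\section{Linearly normalized valuation functions}

Fix a linear normalization and a profile $\sigma$. Theorem~\ref{thm:equiv} follows from two lemmas.

\begin{lemma}\label{lem:lp}
A lottery attaining $\ord(\sigma)$ is given by a linear program with $O(n^3)$ constraints. Furthermore, there is a distribution over pairs $(\uu,\mu)$, with $\uu$ a profile of threshold valuations and $\mu$ a matching, such that $\bar\uu=\EE[\uu]$ and $G=\EE[\SW(\mu,\uu)]$ satisfy
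\[
0<w^*(\bar\uu)\le\ord(\sigma)\,G .
\]
\end{lemma}

\begin{proof}
A lottery $x$ has ratio at least $\rho$ if and only if $\SW(x,\uu)-\rho\,\SW(\mu,\uu)\ge0$ for all $\uu$ and $\mu$. By linearity it suffices to check threshold profiles. The condition then says that every perfect matching has nonnegative cost when edge $(i,j)$ costs $\min_r(\theta_{ir}\cdot x_i-\rho\,\theta_{ir}(j))$. By duality for the assignment problem, this holds if and only if there are reals $b_i,c_j$ with
\[
\sum_i b_i+\sum_j c_j\ge0,\qquad b_i+c_j\le\theta_{ir}\cdot x_i-\rho\,\theta_{ir}(j)\quad\text{for all }i,j,r .
\]
These constraints are linear in $(x,b,c,\rho)$, and we maximize $\rho$.

Now put $\rho=\ord(\sigma)$. Consider the zero-sum game in which one player chooses $x$, the other chooses one of the finitely many pairs $(\uu,\mu)$, and the first receives $\SW(x,\uu)-\rho\,\SW(\mu,\uu)$. Its value is $0$, since a positive value would allow a larger $\rho$. The minimax theorem gives a distribution with $\SW(x,\bar\uu)\le\rho G$ for all $x$. Finally, $w^*(\bar\uu)>0$ because $\bar\uu$ is normalized. \qed
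\end{proof}

This distribution need not be hard for a truthful mechanism. Its types are correlated, and the mechanism may offer each threshold type a lottery that the other types do not want. We make the types independent and add the \emph{mean} valuation $\bar u_i$ as a further type. We then keep only thresholds on which $\bar u_i$ is large, so that the mean type wants whatever is offered to the others.

\begin{lemma}\label{lem:prior}
There is a finitely supported prior, independent across agents, over normalized valuations consistent with $\sigma$, under which every Bayesian truthful mechanism $J$ satisfies
\[
\EE[\SW(J,\uu)]\le 11\cdot\ord(\sigma)\cdot\EE[w^*(\uu)].
\]
\end{lemma}

\begin{proof}
Take the distribution of Lemma~\ref{lem:lp}. Put $y_{irj}=\Pr[u_i=\theta_{ir},\ \mu_i=j]$ for $j\in S_{ir}$, and $y_{irj}=0$ otherwise. Define
\[
g_{ir}=\gamma_{ir}\sum_j y_{irj},\qquad g_i=\sum_r g_{ir}.
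\]
Then $\sum_i g_i=G$. Since the sets $S_{ir}$ are nested,
\begin{equation}\label{eq:tail}
\bar u_i(j)\ge\sum_{r'\ge r}g_{ir'}\qquad\text{for all }j\in S_{ir}.
\end{equation}
Keep the first half of the mass $g_i$, in increasing order of $r$. That is, choose $\kappa_{ir}\in[0,1]$ with $\sum_r\kappa_{ir}g_{ir}=g_i/2$, such that $\kappa_{ir}>0$ only if $\sum_{r'<r}g_{ir'}<g_i/2$. By \eqref{eq:tail},
\begin{equation}\label{eq:half}
\kappa_{ir}>0\quad\Longrightarrow\quad \bar u_i\ge (g_i/2)\,\one_{S_{ir}}.
\end{equation}
In the new prior, agent $i$ independently has type $\theta_{ir}$ with probability $p_{ir}=\frac12\kappa_{ir}\sum_j y_{irj}$. With the remaining probability $p_{i0}\ge1/2$ it has the mean type $\bar u_i$, which is normalized because the normalization is linear. We treat these types as distinct even if two of the valuations coincide. Note that $\sum_r p_{ir}\gamma_{ir}=g_i/4$.

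\emph{The mechanism.} Let $h_i$ be the expected utility of the mean type of $i$. Let $f_{ir}$ be the probability that type $\theta_{ir}$ receives an item of $S_{ir}$. The mean type can imitate $\theta_{ir}$, so \eqref{eq:half} gives $h_i\ge g_if_{ir}/2$ whenever $p_{ir}>0$. Hence the threshold types of $i$ contribute
\[
\sum_r p_{ir}\gamma_{ir}f_{ir}\le h_i/2\le p_{i0}h_i
\]
to the expected welfare, which is no more than its mean type contributes. In any matching, the agents of mean type obtain at most $w^*(\bar\uu)$ in total. Therefore
\begin{equation}\label{eq:mech}
\EE[\SW(J,\uu)]\le2w^*(\bar\uu)\le2\,\ord(\sigma)\,G .
\end{equation}

\emph{The optimum.} Let an agent of type $\theta_{ir}$ propose item $j$, with weight $\gamma_{ir}$, with probability proportional to $y_{irj}$. The weight equals its value for the item. The expected total weight is $G/4$, and item $j$ receives $\frac12\sum_{i,r}\kappa_{ir}y_{irj}\le\frac12$ proposals in expectation. By Lemma~\ref{lem:prop},
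\[
\EE[w^*(\uu)]\ge2(1-e^{-1/2})\,G/4>0.196\,G .
\]
Together with \eqref{eq:mech}, this proves the lemma. \qed
\end{proof}

A truthful $J$ satisfies $\EE[\SW(J,\uu)]\ge ar(J,\sigma)\,\EE[w^*(\uu)]$ under this prior. This proves Theorem~\ref{thm:equiv}.

\section{Bounded valuation functions}

Here the values are arbitrary numbers in $[0,1]$. We show that the attainable guarantees on $\sigma$ are governed by the single function $t\mapsto|E_t|$. We begin with the upper bound.

\begin{lemma}\label{lem:upper}
If a truthful or ordinal mechanism has guarantee $(\alpha,\beta)$ on $\sigma$, then
\[
\bigl((1-1/e)\alpha-t\bigr)\,|E_t|\le\beta\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
For $t\ge1$, the profile with all values equal to $1$ gives $n\ge\alpha n-\beta$, which suffices. Let $t<1$, let $x$ be the PS lottery, and fix $\delta\in(0,1)$. Independently, give agent $i$ the valuation $\one_{P_i(t)}$ with probability $x_i(E_t)\le t$, and the valuation $\delta\one_{P_i(t)}$ otherwise.

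Both types of $i$ receive an item of $P_i(t)$ with the same probability $f_i$. This is clear for an ordinal mechanism. For a truthful one, the type with the smaller probability would imitate the other. Since $P_i(t)\subseteq E_t$, we have $\sum_i f_i\le|E_t|$, so the expected welfare is at most $(t+\delta)|E_t|$.

Let an agent of the first type propose $j\in E_t$ with probability proportional to $x_{ij}$. By Lemma~\ref{lem:ps} it values this item at $1$. Each item of $E_t$ receives one proposal in expectation, so Lemma~\ref{lem:prop} gives $\EE[w^*(\uu)]\ge(1-1/e)|E_t|$. Take expectations in the guarantee and let $\delta\to0$. \qed
\end{proof}

\begin{lemma}\label{lem:pslower}
For all $t\ge0$, we have $\SW(PS,\uu)\ge t\,(w^*(\uu)-|E_t|)$.
\end{lemma}

\begin{proof}
Let $\mu$ be optimal. By Lemma~\ref{lem:ps}, agent $i$ has utility at least $t_{\mu_i}u_i(\mu_i)$. The agents with $\mu_i\in E_t$ account for at most $|E_t|$ of the optimum, and the others have $t_{\mu_i}>t$. \qed
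\end{proof}

PS is not truthful. The following mechanism, adapted from \cite{CGG,ACGH}, obtains the same bound up to constants.

\medskip\noindent\textbf{Mechanism NB.}
\begin{enumerate}
\item Choose a uniformly random set of $\lfloor n/2\rfloor$ \emph{active} agents. Let $Q$ consist of the active agents whose valuation is not constant. Put $o_i=\frac1n\sum_j u_i(j)$ and $v_{ij}=u_i(j)-o_i$.
\item Among nonnegative matrices $y$ with rows indexed by $Q$, row and column sums at most $1$, and all $v_i\cdot y_i>0$, choose one maximizing $\prod_{i\in Q}v_i\cdot y_i$. Put $U_i=v_i\cdot y_i$.
\item For $i\in Q$, let $\Pi_{-i}$ be the corresponding maximum for $Q\setminus\{i\}$, and put $\phi_i=\bigl(\prod_{l\in Q\setminus\{i\}}U_l\bigr)/\Pi_{-i}$. Empty products equal $1$.
\item Give each $i\in Q$ the shares $\phi_iy_i/2$. Complete the row of every active agent to total $1$ by adding equal shares of all items. Divide what remains equally among the inactive agents.
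\end{enumerate}

\begin{lemma}\label{lem:nbtruth}
NB is well defined and truthful.
\end{lemma}

\begin{proof}
Step 2 is feasible: give each agent of $Q$ a share $1/n$ of its first choice. Since $\phi_i\le1$, the active agents use at most $1/2+\lfloor n/2\rfloor/n\le1$ of each item. The output is therefore doubly stochastic.

Reports of inactive agents are ignored. An active agent $i$ that reports a constant valuation has utility $o_i$. Any other report leads to some matrix $y$ and to utility
\[
o_i+\frac{1}{2\Pi_{-i}}\,(v_i\cdot y_i)\prod_{l\in Q\setminus\{i\}}v_l\cdot y_l ,
\]
where $o_i$ and $v_i$ are computed from its true valuation. The report does not affect $\Pi_{-i}$. If $u_i$ is constant, all reports give $o_i$. Otherwise, the true report maximizes the product and makes it positive. \qed
\end{proof}

Step 2 assigns prices to the items. These depend on the numerical values and on the sample, but the number of expensive items can be bounded from the rankings alone.

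\begin{lemma}\label{lem:nb}
For all $t\ge0$, we have $\SW(NB,\uu)\ge\dfrac{t}{18e}\,\bigl(w^*(\uu)-6|E_t|\bigr)$.
\end{lemma}

\begin{proof}
We may assume $0<t<1$, as otherwise the right side is not positive. Fix the active set. The optimality conditions for maximizing $\sum_{i\in Q}\ln(v_i\cdot y_i)$ give multipliers $p_j,q_i\ge0$ with
\begin{equation}\label{eq:kkt}
v_{ij}/U_i\le p_j+q_i,\qquad\text{with equality if }y_{ij}>0 .
\end{equation}
Column $j$ sums to $1$ if $p_j>0$, and row $i$ sums to $1$ if $q_i>0$. Multiplying \eqref{eq:kkt} by $y_{ij}$ and summing over $j$ gives
\begin{equation}\label{eq:budget}
\sum_j p_jy_{ij}+q_i=1 .
\end{equation}

As in \cite{CGG}, we have $\phi_i\ge1/e$. Indeed, suppose $|Q|\ge2$ and let $y'$ attain $\Pi_{-i}$. Then \eqref{eq:kkt} and \eqref{eq:budget} give $\sum_{l\ne i}v_l\cdot y'_l/U_l\le\sum_jp_j+\sum_lq_l=|Q|$. By the inequality of arithmetic and geometric means, $1/\phi_i\le(|Q|/(|Q|-1))^{|Q|-1}\le e$.

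Let $D=\{j:p_j\ge2/t\}$. We claim that $|D|\le2|E_t|$. Consider an agent $i$ with $y_{ij}>0$ for some $j\in D\setminus E_t$. By \eqref{eq:kkt}, every item that $i$ ranks above $j$ has price at least $p_j$, and so lies in $D$. In PS, run on all $n$ agents, $j$ lasts beyond time $t$. Thus $i$ eats from $D$ throughout $[0,t]$, and there are at most $|D|/t$ such agents. By \eqref{eq:budget}, each holds at most $t/2$ of $D$ under $y$. Together they hold all of $D\setminus E_t$. Hence $|D\setminus E_t|\le|D|/2$, proving the claim.

Let $\mu$ be optimal. If $i\in Q$ and $\mu_i\notin D$, then $p_{\mu_i}+q_i\le3/t$, so $U_i\ge(t/3)(u_i(\mu_i)-o_i)$. The utility of $i$ is therefore at least
\[
o_i+\frac{U_i}{2e}\ge\frac{t}{6e}\,u_i(\mu_i).
\]
An active agent with a constant valuation also gets at least the right side. So the welfare is at least $\frac{t}{6e}\bigl(\sum_{i\text{ active}}u_i(\mu_i)-2|E_t|\bigr)$. Each agent is active with probability at least $1/3$, and the lemma follows. \qed
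\end{proof}

Suppose now that a truthful or ordinal mechanism has guarantee $(\alpha,\beta)$ on $\sigma$. For $t=0.3\alpha$, Lemma~\ref{lem:upper} gives $t|E_t|\le\beta$, so PS has guarantee $(0.3\alpha,\beta)$ by Lemma~\ref{lem:pslower}. For $t=\alpha/2$, it gives $t|E_t|\le4\beta$, so Lemma~\ref{lem:nb} yields
\[
\SW(NB,\uu)\ge\frac{\alpha}{36e}\,w^*(\uu)-\frac{4\beta}{3e}\ge\frac{\alpha}{100}\,w^*(\uu)-\beta .
\]
The next lemma completes the proof of Theorem~\ref{thm:one}.

\begin{lemma}\label{lem:rpgap}
For all large $n$, there is a profile with a common first choice and $|E_{1/2}|=1$, together with consistent unit-range valuations for which $w^*(\uu)\ge n^{1/3}$ and $\SW(RP,\uu)=O(1)$. On this profile PS has guarantee $(1/2,1/2)$, while a guarantee $(\alpha,1/2)$ for RP requires $\alpha=O(n^{-1/3})$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n^{1/3}\rfloor$. All agents rank item $0$ first. For $j=1,\dots,k$, a \emph{special} agent ranks item $j$ second and has valuation $\one_{\{0,j\}}$. The remaining agents have valuation $\one_{\{0\}}$ and are split into pairs, with at most one singleton. Each pair or singleton ranks a separate item of its own second, followed by $1,\dots,k$. The optimum is $k+1$. No item is the second choice of more than two agents, so $E_{1/2}=\{0\}$, and Lemma~\ref{lem:pslower} gives the guarantee for PS.

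Generate the order of RP from independent uniform arrival times in $[0,1]$. Consider a pair that does not contain the very first agent. Its second member finds its top two items gone, and takes one of $1,\dots,k$ if any remains. These items are thus all gone by the time $Z$ at which $k+1$ pairs have fully arrived. There are at least $n/3$ pairs, and the squares of their completion times are independent and uniform in $[0,1]$. Hence $\EE[Z^2]\le3(k+1)/n$. A special agent obtains positive value only if it arrives before $Z$, which is independent of its arrival time. So $\SW(RP,\uu)\le1+k\sqrt{3(k+1)/n}=O(1)$. \qed
\end{proof}

\section{Unit-range valuation functions}

All valuations in this section are unit-range. Let $\tau$ be the number of distinct first choices in $\sigma$, and put
\[
\lambda(\sigma)=\min_{t:\,E_t\ne\emptyset}\left(t+\frac{\tau}{|E_t|}\right).
\]
By Theorem~\ref{thm:equiv} and the next lemma, $\lambda(\sigma)$ is both the best ordinal and the best truthful ratio on $\sigma$, up to constants. Identical rankings have $\tau=1$ and $|E_t|=\lfloor nt\rfloor$ for $t\le1$, which recovers $\Theta(n^{-1/2})$.

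\begin{lemma}\label{lem:formula}
For every $\sigma$, we have $\lambda(\sigma)/4\le\ord(\sigma)\le\lambda(\sigma)$ and $ar(NB,\sigma)\ge\lambda(\sigma)/(36(\tau+e))$.
\end{lemma}

\begin{proof}
For $t=\lambda(\sigma)/2$, the definition gives $t|E_t|\le\tau$. With probability $1/2$ run PS, and otherwise give $\tau$ agents their first choices. By Lemma~\ref{lem:pslower}, the welfare is at least $t\,w^*(\uu)/2$, so $\ord(\sigma)\ge\lambda(\sigma)/4$. Similarly, Lemma~\ref{lem:nb} gives $\SW(NB,\uu)\ge\lambda(\sigma)w^*(\uu)/(36e)-\tau/(3e)$. Every active agent gets at least $o_i\ge1/n$, so $\SW(NB,\uu)\ge1/3$. Combining the two inequalities gives the bound for NB.

For the upper bound, it suffices to consider $t<1$ with $E_t\neq\emptyset$. Draw a matching from the PS lottery. Give agent $i$ the valuation $\one_{P_i(t)}$ if it is matched into $E_t$, and $\one_{S_{i1}}$ otherwise. By Lemma~\ref{lem:ps}, these valuations are unit-range, the optimum is at least $|E_t|$, and the first case has probability at most $t$. Any fixed lottery $x$ has expected welfare at most $\tau+t\sum_ix_i(E_t)=\tau+t|E_t|$. \qed
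\end{proof}

So NB is within a constant factor of the best ratio whenever $\tau$ is bounded. On the profile of Lemma~\ref{lem:rpgap}, its ratio is constant and that of RP is $O(n^{-1/3})$. A variant of the truthful upper bound of \cite{FFZ} shows that the restriction on $\tau$ cannot be dropped.

\begin{lemma}\label{lem:nosingle}
For $n\ge4$ and every truthful $J$, there is a profile $\sigma$ with $\ord(\sigma)\ge1/16$ and $ar(J,\sigma)\le48/\lfloor\sqrt n\rfloor$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$. Every agent ranks the items $1,\dots,k$ at the top. Next it ranks a designated item, and no item is designated for more than two agents. Thus $|E_t|\le k$ for $t<1/2$. Split the agents into $k$ groups of size at least $k$. Independently, an agent of group $j$ has valuation $\one_{\{j\}}$ with probability $1/k$. Otherwise it has the \emph{low} type, with value $1$ for item $1$, value $1/k$ for items $2,\dots,k$, and $0$ elsewhere.

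Low types obtain at most $2$ in total, so their expected utilities $h_i$ satisfy $\sum_ih_i\le2/(1-1/k)\le4$. By truthfulness, the other type of $i$ has expected utility at most $kh_i$. The expected welfare is therefore at most $6$. Since $\tau\le k$ and $\EE[\tau]\ge(1-1/e)k$, we have $\tau\ge k/4$ with probability at least $1/2$. Some realization thus has $w^*(\uu)\ge\tau\ge k/4$ and welfare at most $12$. Its rankings have $\lambda(\sigma)\ge1/4$, and Lemma~\ref{lem:formula} applies. \qed
\end{proof}

We turn to Theorem~\ref{thm:exact}, which consists of the following two lemmas.

\begin{lemma}\label{lem:psexact}
For $n\ge3$, no ordinal mechanism has worst-case ratio above $\rho_n$, and PS has worst-case ratio $\rho_n$.
\end{lemma}

\begin{proof}
Since $n(n-1)\ge2n$, the minimum defining $\rho_n$ is attained at some $k\le n-1$. Take identical rankings and distribute the thresholds $1,2,\dots,k,1,\dots,1$ among the agents in random order. The optimum is $k$, and every lottery has expected welfare $1+k(k-1)/(2n)=\rho_nk$.

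For PS, number the items in the order in which they run out, so that $t_j\ge j/n$. Let $z_j\in[0,1]$ be the value obtained from item $j$ in an optimal matching. The agent matched to $j$ has utility at least $z_jt_j+(1-z_j)/n$ under PS, because it eats its first choice for time at least $1/n$. Hence
\[
\SW(PS,\uu)-\rho_nw^*(\uu)\ge1+\sum_jz_j\Bigl(\frac{j-1}{n}-\rho_n\Bigr).
\]
The right side is affine in $z$. At a vertex of $[0,1]^n$ with $s$ ones, it is at least $1+s(s-1)/(2n)-\rho_ns\ge0$. \qed
\end{proof}

Under RP, an agent's prospects depend on how quickly items disappear in its \emph{absence}. We construct a market in which removing an agent tends to make the item intended for it disappear sooner.

\begin{lemma}\label{lem:rpexact}
For all sufficiently large $n$, the worst-case ratio of RP is at most $\rho_n-\Omega(n^{-2})$.
\end{lemma}

\begin{proof}
Let $k=\Theta(\sqrt n)$ attain $\rho_n$. Put $m=\lfloor n^{1/4}\rfloor$ and $\ell=10m$, so that $2\ell+1\le k$. The items are $c_1$, two \emph{tracks} $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$, and $c_{2\ell+2},\dots,c_n$. Everyone ranks $c_1$ first, then the track items, and then the remaining items by index.

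Each track item has an \emph{owner}. The owner of $a_r$ orders the track items as follows: first $b_1,\dots,b_{r-m}$ (none if $r\le m$), then $a_1,\dots,a_\ell$, then the remaining $b$'s by index. The owner of $b_r$ is defined symmetrically. The other $n-2\ell$ agents are split as evenly as possible between two types. Type $A$ uses the order $a_1,\dots,a_\ell,b_1,\dots,b_\ell$, and type $B$ exchanges the tracks. Among these agents, choose distinct owners for $c_{2\ell+2},\dots,c_k$. An owner has value $1$ for its own item and all better items, and $0$ for the rest. Everyone else values only $c_1$. The optimum is $k$.

Run RP without agent $i$, and let $R_i$ be the round in which the last item that $i$ values is taken. Inserting $i$ at a uniform position shows that its utility is $\EE[R_i]/n$. Non-owners have $R_i=1$, and the owner of $c_r$ has $R_i=r$. For a track owner $i$, let $T_i$ be the round in which its item is taken in the full run. The $T_i$ form a permutation of $2,\dots,2\ell+1$. Consequently
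\begin{equation}\label{eq:deficit}
\SW(RP,\uu)=\rho_nk-\frac1n\sum_{i\text{ track owner}}\bigl(\EE[T_i]-\EE[R_i]\bigr).
\end{equation}
It suffices to show that the sum is $\Omega(m^2/n)$. We treat the owner $i$ of $a_r$; the same estimates hold for the other track. Let $T_i'$ be the round in which $a_r$ is taken in the run without $i$.

Call rounds $2,\dots,2\ell+1$ \emph{steps} $1,\dots,2\ell$. At each step the moving agent chooses as type $A$ or type $B$ would. In particular, $i$ acts as $B$ while fewer than $r-m$ of the $b$'s are gone, and as $A$ afterwards. A run thus gives a word over $\{A,B\}$. If $N_r$ is the position of its $r$th letter $A$ (infinite if there is none, and $N_0=0$), then $a_r$ is taken at step $\min(N_r,\ell+r)$.

\emph{Comparing $R_i$ with $T_i'$.} These differ only if $a_r$ is taken before $b_{r-m}$. Some prefix then has over $m$ more $A$'s than $B$'s. Type $B$ makes up a fraction $1/2-O(\ell/n)$ of the agents. By Hoeffding's inequality for sampling without replacement \cite{Hoe} and a union bound over prefixes, this event has probability $e^{-\Omega(m)}$. Hence $\EE[R_i]\le\EE[T_i']+e^{-\Omega(m)}$.

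\emph{Comparing $T_i'$ with $T_i$.} In the run without $i$, replace the agent at step $s$ by $i$, and let $\Delta_{is}$ be the resulting change in the round in which $a_r$ is taken. The modified steps are distributed as in the full run, conditioned on $i$ moving at step $s$. The unmodified steps are distributed as in the full run, conditioned on $i$ moving at no step. Therefore
\[
\EE[T_i]-\EE[T_i']=\frac1n\sum_{s=1}^{2\ell}\EE[\Delta_{is}].
\]
The rankings of the $2\ell$ moving agents are within total variation distance $O(\ell^2/n)$ of independent fair choices between $A$ and $B$. Since $|\Delta_{is}|\le2\ell$, passing to such choices changes $\sum_{i,s}\EE[\Delta_{is}]$ by $O(\ell^5/n)=o(m^2)$. We may thus use an infinite word of independent fair letters. Put $d=\ell^{2/3}=o(m)$. Except with probability $e^{-\Omega(\ell^{1/3})}$, the numbers of $A$'s and $B$'s differ by at most $d$ in every prefix of length at most $2\ell$. The exceptional words contribute $o(1)$ to the sum. On all other words, two estimates hold.

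First, $\Delta_{is}<0$ requires that $i$ turn a $B$ into an $A$ no later than the step at which $a_r$ is taken. At least $r-m$ letters $B$ and fewer than $r$ letters $A$ precede this letter, so there are at most $m+d$ such steps. Each has $\Delta_{is}\ge-(N_r-N_{r-1})$. As $\EE[N_r-N_{r-1}]=2$, the negative terms total at least $-2(m+d)$ in expectation.

Second, suppose $m<r\le\ell-m$. The number of $A$'s preceding the $(r-m)$th $B$ is at least $r-m-d$ and less than $r$. Agent $i$ turns any one of them into a $B$, which replaces $N_r$ by $N_{r+1}$. Since $N_r\le2r+d<\ell+r$, each such step has $\Delta_{is}\ge1$.

Summing over the owners of one track,
\[
\sum_{i,s}\EE[\Delta_{is}]\ge\sum_{r=m+1}^{9m}(r-m)-2m\ell-o(m^2)\ge12m^2-o(m^2).
\]
The sum in \eqref{eq:deficit} is therefore $\Omega(m^2/n)$, and the ratio is $\rho_n-\Omega(m^2/(n^2k))=\rho_n-\Omega(n^{-2})$. \qed
\end{proof}

\section{Extensions and special cases}

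\subsection{Excluding ties}\label{sec:ties}

The welfare guarantees remain valid if valuations must be injective. Each hard instance above uses finitely many types. Replace every type $u$ by $(1-\eta)u+\eta u'$, where $u'$ is a fixed injective valuation with the same ranking and normalization. Let $J$ be a truthful mechanism defined only on injective valuations. As $\eta\to0$ along a subsequence, its lotteries on these finitely many profiles converge. The limits satisfy the incentive constraints of the original types, and welfare and optimum converge as well. So the upper bounds apply to $J$. For ordinal mechanisms the lotteries do not depend on $\eta$ at all.

\subsection{Capacities and other constraints}

Inequality \eqref{eq:mech} does not use the structure of the feasible set. Suppose that item $j$ has integer capacity $s_j$, with $\sum_js_j=n$, as in school choice. In the proof of Lemma~\ref{lem:prior}, item $j$ now receives at most $s_j/2$ proposals in expectation. By Markov's inequality and independence, a given proposal has fewer than $s_j$ competitors with probability at least $1/2$. Hence $\EE[w^*(\uu)]\ge G/8$, and we obtain the following.

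\begin{corollary}
With item capacities, $ar(J,\sigma)\le16\cdot\ord(\sigma)$ for every linear normalization, every profile $\sigma$ and every truthful mechanism $J$.
\end{corollary}

Some condition on the feasible set is needed. Take $g$ groups of $g$ agents, so that $n=g^2$. A prize can be given to one agent, and a service can be given to any subset of a single group. Each agent gets at most one of the two. Agent $i$ has value $1$ for the prize, a private value in $[0,1]$ for the service, and $0$ for nothing. Under any fixed lottery, some group has at most one member served in expectation. If only that group values the service, at $1$ each, the ratio is at most $2/\sqrt n$.

A truthful mechanism achieves $\Omega(1/\log n)$ here. With probability $1/2$, award only the prize, to a fixed agent. Otherwise, sample each agent independently with probability $1/2$, choose the group whose sampled members report the largest total value for the service, and serve its other members. Let $V$ be the largest total value of a group, so that the optimum is at most $V+1$. If $V\le C\log n$ for a large constant $C$, the prize suffices. Otherwise, by Bernstein's inequality, with high probability every group's sampled total is within $V/8$ of half its total. The agents served then obtain at least $V/8$.

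We have not optimized the constants. The factor in Theorem~\ref{thm:equiv} cannot be $1$, by the three-agent mechanism of \cite{FFZ}. We leave open its exact value, and whether a constant factor suffices for nonlinear normalizations such as the Euclidean norm.

\end{document}
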